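\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Explicit Gaussian P-values for Robust Regression:\\ A Wilks Theorem That Holds for All Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davies and D\"umbgen judge a set of covariates by the probability that equally many Gaussian noise covariates give a better fit. For least squares this Gaussian P-value is a Beta probability whatever the data. For robust losses only a heuristic expansion has been available, and for $L_1$ regression only simulation. We give an explicit approximation for every convex Lipschitz loss and prove that it holds for all data. It is a chi-squared tail probability whose argument comes from one smooth convex minimization. In $L_1$ regression with $n$ observations, $k$ retained and $m$ tested covariates the error is at most $C(k+m)/\sqrt n$ with an absolute constant $C$. Nothing is assumed about the response, the design, leverages or ties. The relative error remains small far into the tail, as covariate selection requires. With an argument that is no longer explicit the chi-squared law extends to $k+m=o(n)$, and the condition $k=o(n)$ is necessary.
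\end{abstract}

\section{Introduction}\label{sec:intro}

A covariate deserves its place in a regression if noise could not easily have done the same job. Davies and D\"umbgen (2022) measure this by the Gaussian P-value $P_G$, the probability that covariates made of i.i.d.\ $\mathcal N(0,1)$ variables fit better than the real ones. The data are fixed and only the added noise is random. Their method rests on one fact: for least squares, $P_G$ has a formula that is valid for all data.

That fact comes from the rotational invariance of the sum of squares, which robust losses lack. For $M$-regression their Section~8 offers a Taylor expansion without an error bound. For $L_1$ regression the expansion breaks down. Davies (2016, Section~2.1) points out that there is no explicit expression in this case, and fits a Gamma distribution to simulations instead. Direct simulation is of little use for step-wise selection, which can require probabilities below $10^{-7}$.

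We show that rotational invariance of the loss is not needed. Here is the result for $L_1$ regression. Let $y\in\R^n$, let $X$ be the $n\times k$ matrix of retained covariates, and suppose that $m$ further covariates lower the minimal sum of absolute residuals from $s_0$ to $s$. Put
\begin{equation}\label{eq:lad}
\omega=\frac1{\sqrt n}\inf_{\lambda>0,\ \beta\in\R^k}\Bigl\{\sum_{i=1}^nG\bigl(\lambda y_i-(X\beta)_i\bigr)-\lambda s\Bigr\},
\qquad G(t)=t\bigl(2\Phi(t)-1\bigr)+2\varphi(t),
\end{equation}
where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Theorem~\ref{thm:main} implies that
\begin{equation}\label{eq:ladbound}
\bigl|P_G-\PP(\chi_m^2>\omega^2)\bigr|\ \le\ C\,\frac{k+m}{\sqrt n}
\qquad\text{for all $y$, all $X$ and all $s<s_0$.}
\end{equation}
No density has to be estimated and there is no tuning parameter. The statistic $\omega^2$ is a monotone function of the reduction $s_0-s$, but in general a non-linear one. This cannot be avoided: there are data for which no multiple of the reduction is approximately chi-squared.

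Section~\ref{sec:main} states the result for general convex losses, explains why it is true and compares it with earlier work. Section~\ref{sec:select} applies it to step-wise selection. Section~\ref{sec:many} treats larger $k$ and $m$. The examples in Section~\ref{sec:ex} show which parts of the bounds are best possible. The theorems are proved in the appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We have not tried to evaluate them.

\section{Explicit probabilities beyond least squares}\label{sec:main}

\subsection{Gaussian covariates and convex losses}

Let $\rho_1,\ldots,\rho_n:\R\to[0,\infty)$ be convex and $1$-Lipschitz, and put $L(\eta)=\sum_i\rho_i(\eta_i)$. The response is contained in the $\rho_i$. Examples are $\rho_i(t)=|y_i-t|$, the losses of quantile and logistic regression, the hinge loss, and Huber's loss divided by its Lipschitz constant.

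Let $\V$ be the column space of $X$, of dimension $k\ge0$. Let $Z$ be an $n\times m$ matrix of i.i.d.\ $\mathcal N(0,1)$ variables with columns $Z_1,\ldots,Z_m$, where $m\ge1$. Define
\[
s_0=\inf_{\eta\in\V}L(\eta),\qquad
S_m=\inf_{\eta\in\V,\ b\in\R^m}L(\eta+Zb),\qquad
P_G=\PP(S_m<s)\quad(s<s_0).
\]
In applications $s$ is the loss attained after adding $m$ real covariates.

Let $\rho_i^*$ be the convex conjugate of $\rho_i$ and put $J(v)=-\sum_i\rho_i^*(v_i)$. This function is concave, upper semicontinuous and equal to $-\infty$ outside $[-1,1]^n$. We fix a maximizer $\psi$ of $J$ on $\V^\perp$, called the score vector, and put
\[
N=\|\psi\|^2 .
\]
If $s_0$ is attained at $\hat\eta$, the maximizers are the vectors $\psi\perp\V$ with $\psi_i\in\partial\rho_i(\hat\eta_i)$. We assume $N>0$, since otherwise $s_0=\inf_{\R^n}L$ and $P_G=0$.

The number $N$ acts as the sample size and is known from the fit. In logistic regression it is $\sum_i(y_i-\hat p_i)^2$. In $L_1$ regression $J$ is linear on the cube, so $\psi$ can be taken to be a vertex of $[-1,1]^n\cap\V^\perp$. Then $n-k\le N\le n$ for all data. In the same way $N\ge(n-k)\min(\tau,1-\tau)^2$ for the $\tau$-quantile.

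A Gaussian covariate with coefficient $b$ smooths the loss. We define the smoothed fit and our statistic by
\begin{equation}\label{eq:omega}
\bar s(b)=\inf_{\eta\in\V}\E L(\eta+bZ_1),\qquad
\omega=\omega(s)=\frac1{\sqrt N}\,\inf_{b>0}\frac{\bar s(b)-s}{b}.
\end{equation}
In the variables $(1/b,\eta/b)$ this is a smooth convex problem of dimension $k+1$. The function $\omega$ is non-negative, non-increasing, concave and continuous on $(-\infty,s_0]$. Write $F_m(x)=\PP(\chi_m\le x)$, $\Fb_m=1-F_m$ and
\[
\Delta(x)=\bigl(1+(x-\sqrt m)_+\bigr)\,\frac{k+m+x^2}{\sqrt N}.
\]

\begin{Theorem}[Model-free Wilks theorem]\label{thm:main}
The following hold for all $n,k,m$, all $\rho_i$ and $X$, and all $s<s_0$.
\begin{enumerate}
\item[(i)] $|P_G-\Fb_m(\omega)|\le C(k+m)/\sqrt N$.
\item[(ii)] If $\Delta(\omega)\le c$, then $\bigl|P_G/\Fb_m(\omega)-1\bigr|\le C\Delta(\omega)$.
\item[(iii)] If $0\le x\le\omega$ and $\Delta(x)\le c$, then $P_G\le(1+C\Delta(x))\,\Fb_m(x)$.
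\end{enumerate}
\end{Theorem}

For fixed $k$ and $m$ the relative error thus tends to zero for P-values as small as $\exp(-o(N^{1/3}))$. By continuity of $\omega$, (i) and (ii) also hold for $\PP(S_m\le s)$.

To obtain (\ref{eq:ladbound}) we may assume $k+m\le\sqrt n/2$. Replacing $N$ by $n$ multiplies $\omega$ by $1+O(k/n)$. By Lemma~\ref{lem:chi} this changes $\Fb_m(\omega)$ by at most $C\sqrt m\,k/n$.

If $x$ lies strictly between the infimum and the supremum of $\omega$, then $\{\omega(S_m)>x\}=\{S_m<s\}$ for the smallest $s$ with $\omega(s)=x$. The theorem therefore says that $\omega(S_m)^2$ is approximately $\chi^2_m$. Moreover, $S_m$ does not change if $Z$ is replaced by $ZB+X\Gamma$ with $B$ invertible. So the theorem also gives the null distribution when the tested covariates follow a Gaussian linear model given $X$, for an arbitrary joint law of $y$ and $X$.

If the $\rho_i$ are smooth and $\bar s(b)$ is replaced by $s_0+b^2\sum_i\rho_i''(\hat\eta_i)/2$, then $\omega^2$ becomes
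\[
2(s_0-s)\sum_i\rho_i''(\hat\eta_i)\Big/\sum_i\rho_i'(\hat\eta_i)^2 .
\]
This is the heuristic statistic of Davies (2016) and Davies and D\"umbgen (2022).

\subsection{Why no assumptions are needed}

The first reason is that Gaussian noise allows infimum and expectation to be interchanged at a price that does not depend on $n$.

\begin{Theorem}\label{thm:swap}
Let $\Theta\subset\R^d$ be a product of open intervals. Let $f_1,\ldots,f_n:\Theta\times\R\to\R$ be jointly convex and $1$-Lipschitz in the last argument. Put $f(\theta,z)=\sum_if_i(\theta,z_i)$ and suppose that $\inf_\theta f(\theta,0)>-\infty$. Then
\[
0\ \le\ \inf_\theta\E f(\theta,Z_1)-\E\inf_\theta f(\theta,Z_1)\ \le\ \sqrt{2/\pi}\;d .
\]
\end{Theorem}

The upper bound is attained for $n=d$ and $f_i(\theta,t)=|\theta_i+t|$. The choice of noise matters. With random signs, $d=1$ and $f_i(\theta,t)=|\theta+t|$, the difference is of order $\sqrt n$.

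The second reason is that the compact convex set
\[
K=\{v\in\V^\perp:\ J(v)\ge s\}\ \subset\ [-1,1]^n
\]
is automatically close to its element $\psi$ when $\omega$ is moderate. We write $h_K(z)=\max_{v\in K}v^\top z$, and similarly for other sets.

\begin{Theorem}\label{thm:dual}
For all data and all $s<s_0$:
\begin{enumerate}
\item[(i)] $S_m<s$ if and only if $Z^\top v\ne0$ for all $v\in K$.
\item[(ii)] $\|v-\psi\|_1\le\sqrt{2\pi N}\,\omega$ for all $v\in K$.
\item[(iii)] $0\le\omega-\E h_K(Z_1)/\sqrt N\le(k+1)/\sqrt N$.
\item[(iv)] If $2\pi\omega^2<N$, then $P_G=\E\Fb_m(\Omega_m)$ exactly, where
\begin{align}
A&=\bigl\{\sqrt N\,v/(\psi^\top v)-\psi/\sqrt N:\ v\in K\bigr\},\nonumber\\
\Omega_m&=\max\{Z_1^\top a:\ a\in A,\ Z_2^\top a=\cdots=Z_m^\top a=0\}.\label{eq:Omega}
\end{align}
\end{enumerate}
\end{Theorem}

Part (iv) takes the place of the Beta law. Part (ii) does the work usually done by a curvature assumption: it makes $A$ small, so that $\Omega_m$ is nearly constant. Part (iii) identifies the constant.

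\subsection{Earlier work}

Theorems of the type of Wilks (1938) usually take their randomness from a model for $y$. For $L_1$ regression Koenker and Bassett (1982) assume a fixed dimension, a regular design and i.i.d.\ errors with a positive density at the median, and the value of this density enters the statistic. Naumov et al.\ (2026) give finite-sample errors for smooth likelihoods under conditions on the design. Chardon et al.\ (2026) allow every design in the logistic model and find the worst-case quantiles of the likelihood ratio up to constant factors. Sur et al.\ (2019) obtain a rescaled chi-squared limit for $k$ proportional to $n$, and Bellec (2022) gives observable adjustments in that regime. In both papers the loss is differentiable and all covariates are Gaussian. We know of no earlier chi-squared approximation for a non-smooth loss that is uniform over all responses and designs.

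By Theorem~\ref{thm:dual}(i), $P_G$ is the probability that a random subspace of codimension $m$ misses $K$. Gordon (1988) and Amelunxen et al.\ (2014) locate the transition of such probabilities. Goldstein et al.\ (2017) give a normal approximation as the statistical dimension of the cone tends to infinity. These results do not determine the probability for bounded $m$, which is the case needed for selecting covariates.

Several of our tools have precedents. Bounding a Gaussian width by moving an infimum outside an expectation is the recipe analysed by Amelunxen et al.\ (2014). Theorem~\ref{thm:swap} resembles the Shapley--Folkman bounds on duality gaps of Aubin and Ekeland (1976). Convolution smoothing of quantile regression is studied by Fernandes et al.\ (2021). For quantile regression $\psi$ is, up to sign and a shift, the vector of regression rank scores of Gutenbrunner and Jure\v ckov\'a (1992). The exact normality of statistics such as $Z^\top\psi$ is used by Liu et al.\ (2022). Lemma~\ref{lem:Omega}(i) follows the idea of Tsirelson (1985) of computing the expected volume of a Gaussian projection.

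\section{Selecting covariates}\label{sec:select}

Suppose that $k<q$ of $q$ covariates have been selected and that the best remaining one lowers the loss to $s$. The step-wise procedure compares it with the best of $q-k$ independent Gaussian covariates. With $m=1$, the exact step-wise P-value and its explicit version are
\[
P_{\rm step}=1-(1-P_G)^{q-k},\qquad \tilde P_{\rm step}=1-F_1(\omega)^{q-k}.
\]

\begin{Theorem}\label{thm:step}
Let $0<\alpha<1$, $\ell=\log(eq/\alpha)$ and $\gamma=(k+\ell)\sqrt{\ell/N}$. If $\gamma\le c$, then
\[
\tilde P_{\rm step}\le\alpha\ \Longrightarrow\ P_{\rm step}\le(1+C\gamma)\alpha,
\qquad
\tilde P_{\rm step}>\alpha\ \Longrightarrow\ P_{\rm step}\ge(1-C\gamma)\alpha .
\]
\end{Theorem}

Since this holds for all data, it holds at every step and however the current subset was found. In $L_1$ regression with fixed $\alpha$ we have $\gamma\to0$ as soon as $\log q=o(n^{1/3})$ and $k^2\log q=o(n)$.

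\section{Many covariates}\label{sec:many}

The explicit statistic $\omega$ can fail when $k$ is of order $\sqrt N$. The chi-squared law itself persists much longer, and a single simulation then suffices to compute $P_G$.

\begin{Theorem}\label{thm:many}
Put $\delta_m=k/N+\sqrt{m/N}$.
\begin{enumerate}
\item[(i)] For all data there is a non-increasing function $\omega_*:(-\infty,s_0)\to[0,\infty]$, not depending on $m$, such that
\[
|P_G-\Fb_m(\omega_*(s))|\le C\delta_m\qquad\text{for all $m\ge1$ and all $s<s_0$.}
\]
\item[(ii)] If $\omega\le c\sqrt N$, the unbiased estimator $\hat P=\Fb_m(\Omega_m)$ of $P_G$ has variance at most $C\delta_m$. If in addition $m=1$, then
\[
\E\hat P^2\le P_G^2\,\exp\bigl\{C\ell\bigl(k/N+\sqrt{\ell/N}\bigr)\bigr\},\qquad \ell=\log(e/P_G).
\]
\end{enumerate}
\end{Theorem}

The point of (i) is that one transformation of the minimal loss serves all $m$ at once. In the classical Wilks theorem it is $\omega_*^2=2(s_0-s)$. For $L_1$ regression, computing $\hat P$ means solving one linear program. By the last inequality it has a small relative error even for very small P-values.

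\section{Examples and lower bounds}\label{sec:ex}

The first four examples are for $L_1$ regression.

\paragraph{No linear rescaling works.}
Let $k=0$ and $y_i=(i/n)^{1/a}$ with $a>0$, so that $N=n$. With $\xi\sim\mathcal N(0,1)$ we have $\bar s(b)-s_0=2\sum_i\E(b\xi-y_i)_+$. Put $b=\beta n^{-1/(2a)}$ and $s_0-s=tn^{(a-1)/(2a)}$ with fixed $\beta,t>0$. Comparing the sum with an integral gives
\[
\frac{\bar s(b)-s}{b\sqrt n}\ \to\ \frac t\beta+\frac{2\E\xi_+^{a+1}}{a+1}\,\beta^a .
\]
Both sides are convex in $1/\beta$, so the infima converge and $\omega$ tends to a multiple of $t^{a/(a+1)}$. By Theorem~\ref{thm:main}, $n^{(1-a)/(2a)}(s_0-S_m)$ converges in law to a multiple of $\chi_m^{1+1/a}$. This is a rescaled $\chi_m^2$ only for $a=1$. See Knight (1998) for model-based limits of this kind.

\paragraph{The term $k/\sqrt N$ in Theorem~\ref{thm:main} is sharp.}
Let $m=1$ and $y=(1,\ldots,1)^\top$, and let $X$ consist of the unit vectors $e_1,\ldots,e_k$ with $1\le k<n$. Then $N=n-k$ and $\bar s(b)=s_0+\sqrt{2/\pi}\,kb+o(b)$ as $b\downarrow0$. As $s\uparrow s_0$ we get $\omega\to\sqrt{2/\pi}\,k/\sqrt N$, by convexity of $\bar s$, while $P_G\to1$. The limiting error is at least $c\min(1,k/\sqrt N)$.

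\paragraph{The term $\omega^3/\sqrt N$ is sharp.}
Let $k=0$ and $m=1$, let $y$ consist of $r$ zeros followed by $N$ ones, and take $\psi=-y$. In the limit $s\uparrow s_0$ we have $P_G=\E\Fb_1(T)$ and $\omega=\E T$, where $T=N^{-1/2}\sum_{i\le r}|Z_{i1}|$. The variance of $T$ is a constant times $\omega/\sqrt N$, and its kurtosis is bounded. The function $\Fb_1$ is convex on $[0,\infty)$. For $\omega\ge2$ its second derivative is at least $c\omega^2\Fb_1(\omega)$ within $1/\omega$ of $\omega$. Hence
\[
P_G/\Fb_1(\omega)-1\ge c\omega^3/\sqrt N\qquad\text{for }2\le\omega\le cN^{1/6}.
\]

\paragraph{The term $k/N$ in Theorem~\ref{thm:many} is sharp.}
Let $k\le n-2$. Let $y$ consist of $k+1$ zeros followed by ones, and let $X$ have the columns $e_j-e_{k+1}$, $j\le k$. Let $U$ be the sum of the first $k+1$ rows of $Z$ and $V$ the sum of the others. For small $b$ the loss minimized over $\V$ is $s_0+|b^\top U|-b^\top V$. So $S_m<s_0$ if and only if $V$ is not on the segment $[-U,U]$.

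Put $r^2=(k+1)/n$. As $s\uparrow s_0$, $1-P_G$ tends to $(2/\pi)\arcsin r$ for $m=1$ and to $0$ for $m=2$. If $\omega_*\le r/2$, the limiting error for $m=1$ exceeds $r/5$. If $\omega_*>r/2$, the limiting error for $m=2$ exceeds $1-e^{-r^2/8}\ge r^2/9$. Thus for $s$ near $s_0$ every choice of $\omega_*$ has an error of at least $(k+1)/(10n)$.

Together with Theorem~\ref{thm:many} this shows that, for bounded $m$, the chi-squared law holds uniformly over all data in $L_1$ regression if and only if $k=o(n)$.

\paragraph{Some restriction on $m$ is needed.}
Take $k=0$, the hinge loss $\rho_i(t)=(1-t)_+$ and $s=1$. Then $N=n$, and $S_m<s$ if and only if some $Zb$ has only positive entries. By Wendel (1962), $P_G=\PP(\mathrm{Bin}(n-1,1/2)\le m-1)$. For $m=n/2+x\sqrt n$ this tends to $\Phi(2x)$. On the other hand $\Fb_m(\omega_*)=\Phi(x+d_n)+o(1)$ with $d_n$ not depending on $x$.

\section{Appendix: Technical details and proofs}

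We use three standard facts. First, if $Y$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
\E e^{t(Y-\E Y)}\le e^{t^2\sigma^2/2}\qquad(t\in\R).
\end{equation}
In particular $\Var Y\le\sigma^2$ and $\PP(Y\le\E Y-x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$; see Boucheron et al.\ (2013, Chapter~5). Second, if $A$ is a compact subset of the centred ball of radius $\eps$, then
\begin{equation}\label{eq:gordon}
\E\min_{\|b\|=1}h_A(Zb)\ \ge\ \E h_A(Z_1)-\eps\sqrt m .
\end{equation}
This is the min-max inequality of Gordon (1985), applied to $a^\top Zb$ and $a^\top g+\eps b^\top g'$ with independent standard Gaussian vectors $g,g'$. Third, by Fenchel duality (Rockafellar, 1970, Section~31), for every subspace $\mathbb U$ and every $z\in\R^n$,
\begin{equation}\label{eq:fenchel}
\inf_{\eta\in\mathbb U}L(z+\eta)=\max_{v\in\mathbb U^\perp}\{v^\top z+J(v)\}.
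\end{equation}

\subsection{Details and proofs for Section~\ref{sec:main}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:swap}]
The lower bound is clear. For the upper bound we first regularize. By monotone convergence, both $\inf_\theta\E f$ and $\E\inf_\theta f$ are continuous under pointwise decreasing limits of $f$. We may therefore make three changes in turn:
\begin{itemize}
\item restrict $\theta$ to a bounded open box whose closure lies in $\Theta$;
\item convolve each $f_i$ in $\theta$ with a smooth symmetric kernel of small support;
\item add to $f_1$ a small multiple of a smooth positive function of $\theta$ that has a positive definite Hessian and tends to infinity at the boundary of the box.
\end{itemize}
Each change is undone by a decreasing limit, the second one by convexity. Each preserves the hypotheses.

For $0\le t\le1$ and $\xi\sim\mathcal N(0,1)$ put
\[
f_i^t(\theta,x)=\E f_i\bigl(\theta,x+\sqrt{1-t}\,\xi\bigr),\qquad
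V(t,z)=\min_\theta\sum_if_i^t(\theta,z_i).
\]
We have to bound $V(0,0)-\E V(1,Z_1)$. For $t<1$ the $f_i^t$ are smooth and jointly convex in $(\theta,x)$. The minimizer is unique and interior, and it is smooth in $(t,z)$ by the implicit function theorem. At the minimizer put
\[
a_i=\partial_x^2f_i^t,\qquad r_i=\nabla_\theta\partial_xf_i^t,\qquad M_i=\nabla_\theta^2f_i^t,\qquad M=\sum_iM_i\succ0 .
\]
The envelope theorem and the heat equation give $|\partial_{z_i}V|\le1$ and $\partial_tV=-\frac12\sum_ia_i$. Differentiating the first-order condition gives $\partial_{z_i}^2V=a_i-r_i^\top M^{-1}r_i$. Therefore
\[
\partial_tV+\frac12\sum_i\partial^2_{z_i}V=-\frac12\sum_ir_i^\top M^{-1}r_i .
\]

Joint convexity implies $r_ir_i^\top\preceq a_iM_i$. The second derivative of $f_i(\theta,\cdot)$ is a measure of mass at most $2$, so $a_i\le\bar a(t):=2/\sqrt{2\pi(1-t)}$. Consequently
\[
\sum_ir_i^\top M^{-1}r_i\ \le\ \bar a(t)\sum_i\operatorname{tr}(M^{-1}M_i)\ =\ \bar a(t)\,d .
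\]
For a standard Brownian motion $B$ in $\R^n$ and $t<1$, It\^o's formula now yields
\[
V(0,0)-\E V(t,B_t)\ \le\ \frac d2\int_0^1\bar a(t')\,dt'\ =\ \sqrt{2/\pi}\;d .
\]
Since $|V(t,z)-V(1,z)|\le n\sqrt{1-t}$ and $V(1,\cdot)$ is Lipschitz, we may let $t\uparrow1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dual}]
(i) By (\ref{eq:fenchel}), $J(\psi)=s_0$ and $S_m=\max\{J(v):v\perp\V,\ Z^\top v=0\}$.

(ii) Let $v\in K$. Put $W_i=\max(v_i,\psi_i)$ if $Z_{i1}>0$ and $W_i=\min(v_i,\psi_i)$ otherwise. Then
\[
\E W=\frac{v+\psi}2\perp\V,\qquad
\E J(W)=\frac{J(v)+J(\psi)}2\ge s,\qquad
\E W^\top Z_1=\frac{\|v-\psi\|_1}{\sqrt{2\pi}} .
\]
For $\eta\in\V$ we have $L(\eta+bZ_1)\ge W^\top(\eta+bZ_1)+J(W)$. Taking expectations gives $\bar s(b)\ge b\|v-\psi\|_1/\sqrt{2\pi}+s$ for every $b>0$.

(iii) As $J(\psi)>s$, Lagrange duality applies (Rockafellar, 1970, Section~28). Together with (\ref{eq:fenchel}) it gives
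\begin{align*}
h_K(z)&=\inf_{\lambda>0}\max_{v\perp\V}\{v^\top z+\lambda(J(v)-s)\}\\
&=\inf_{\lambda>0,\ \beta\in\R^k}\ \sum_i\Bigl\{\lambda\rho_i\Bigl(\frac{(X\beta)_i+z_i}\lambda\Bigr)-\frac{\lambda s}n\Bigr\}.
\end{align*}
The value $\lambda=0$ may be omitted because the dual function is finite, convex and lower semicontinuous on $[0,\infty)$, and hence continuous. Each summand is jointly convex in $(\lambda,\beta,z_i)$ and $1$-Lipschitz in $z_i$. Taking the expectation before the infimum gives $\sqrt N\omega$. Now apply Theorem~\ref{thm:swap} with $d=k+1$.

(iv) By (ii), $\psi^\top v\ge N-\sqrt{2\pi N}\omega>0$ on $K$. Put $u=\psi/\sqrt N$. The set $A+u$ is the image of $K$ under a central projection. So $A$ is a compact convex subset of $u^\perp$, and it contains $0$. By (i), $S_m\ge s$ if and only if $-Z^\top u\in Z^\top A$.

The vector $-Z^\top u$ is standard Gaussian in $\R^m$ and independent of $Z^\top A$. The latter is a compact convex set containing $0$, and its law is rotation invariant. Its radial function in any fixed direction is therefore distributed as $\Omega_m$. Conditioning on the direction of $Z^\top u$ gives the claim.
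\end{proof}

The proof of Theorem~\ref{thm:main} needs three lemmas. Let $p_m$ be the density of $\chi_m$ and let $H_m=p_m/\Fb_m$ be its hazard rate.

\begin{Lemma}\label{lem:chi}
For all $m\ge1$ and $x>0$:
\begin{enumerate}
\item[(i)] $p_m(x)+|p_m'(x)|\le Ce^{-(x-\sqrt m)^2/5}$. The same bound holds for $p_m(x)/x$ if $m\ge2$ or $x\ge1/2$.
\item[(ii)] $\Fb_m(x)\le e^{-(x-\sqrt m)_+^2/2}$, and $F_m(x)\le ex^2/m$ if $m\ge2$.
\item[(iii)] $0\le H_m'(x)\le C$ and $H_m(x)\le C(1+(x-\sqrt m)_+)$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{lem:Omega}
Let $A$ be compact and convex with $0\in A$ and $\|a\|\le\eps$ on $A$. Define $\Omega_m$ by (\ref{eq:Omega}) and put $\mu=\E\Omega_1$.
\begin{enumerate}
\item[(i)] $0\le\E\Omega_m^2-\E\Omega_{m+1}^2\le\eps^2$ for all $m\ge1$.
\item[(ii)] If $\mu\ge9\eps\sqrt m$, there is a $\sqrt2\eps$-Lipschitz function $\Omega'\ge\Omega_m$ of $Z$ with
\[
\mu-(m+1)\eps^2/\mu\le\E\Omega'\le\mu,\qquad
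\bigl(\E(\Omega'-\Omega_m)^2\bigr)^{1/2}\le C\mu e^{-\mu^2/(800\eps^2)} .
\]
In particular $\Var\Omega_m\le C\eps^2$.
\end{enumerate}
\end{Lemma}

From now on we use only two things about the pair $(K,\omega)$: that $K$ is a compact convex subset of $[-1,1]^n$ containing $\psi$, and that parts (ii) and (iii) of Theorem~\ref{thm:dual} hold. Call such a pair \emph{admissible}, and let $P_G$ be the probability that the kernel of $Z^\top$ misses $K$. Part (iv) holds for all admissible pairs.

If $(K,\omega)$ is admissible and $0\le t\le1$, then so is $(\psi+t(K-\psi),t\omega)$, and its $P_G$ is at least as large. We call this \emph{shrinking}. The case $\omega=0$ is trivial, since then $K=\{\psi\}$ and $P_G=1$.

\begin{Lemma}\label{lem:A}
Let $(K,\omega)$ be admissible and suppose that $\kappa:=\sqrt{2\pi}\,\omega/\sqrt N\le1/2$. Then the set $A$ of Theorem~\ref{thm:dual} satisfies the assumptions of Lemma~\ref{lem:Omega} with $\eps^2=8\kappa$, and
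\[
|\mu-\omega|\le2\kappa(1+\omega)+\frac{k+1}{\sqrt N},\qquad
\omega\le2\mu+1+\frac{k+1}{\sqrt N}.
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:chi}]
(i) Put $\zeta(x)=-(\log p_m)'(x)=x-(m-1)/x$ and $x_0=\sqrt{m-1}$. Stirling's formula gives $p_m(x_0)\le C$. As $\zeta'\ge1$, it follows that $p_m(x)\le Ce^{-(x-x_0)^2/2}$. For $m\ge2$ use
\[
p_m(x)/x=p_{m-1}(x)/\E\chi_{m-1}\le Cm^{-1/2}p_{m-1}(x),\qquad p_m'(x)=(m-1-x^2)\,p_m(x)/x .
\]
The case $m=1$ is immediate.

(ii) The first bound follows from (\ref{eq:conc}). The second follows from Chernoff's bound $F_m(x)\le(ex^2/m)^{m/2}$.

(iii) $H_m$ is increasing because $p_m$ is log-concave. For $x\le x_0$ we have $\Fb_m(x)\ge c$, so $H_m$ and $H_m'=H_m^2+p_m'/\Fb_m$ are bounded. For $x\ge x_0$ we have $\zeta'\le2$ and $H_m(x)=\E(\zeta(\chi_m)\mid\chi_m>x)$. Hence
\[
H_m(x)-\zeta(x)\le2\,\E(\chi_m-x\mid\chi_m>x)\le2/H_m(x),
\]
and so $H_m'=H_m(H_m-\zeta)\le2$.
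\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Omega}]
(i) Conditioning on $Z_2,\ldots,Z_m$ replaces $A$ by a section of $A$, so it suffices to treat $m=1$. Let $r(\theta)$ and $h(\theta)$ be the radial function and the support function of the planar convex set $\{(Z_1^\top a,Z_2^\top a):a\in A\}$, which contains $0$. The two classical formulas for its area (Groemer, 1996) give
\[
\int_0^{2\pi}r(\theta)^2\,d\theta=\int_0^{2\pi}\bigl(h(\theta)^2-h'(\theta)^2\bigr)\,d\theta .
\]
The vectors $g_\theta=Z_1\cos\theta+Z_2\sin\theta$ and $g_\theta'=-Z_1\sin\theta+Z_2\cos\theta$ are independent and standard Gaussian. So $r(\theta)$ is distributed as $\Omega_2$, and $h(\theta)=h_A(g_\theta)$ as $\Omega_1$. Almost everywhere $h'(\theta)=\nabla h_A(g_\theta)^\top g_\theta'$, and $\nabla h_A\in A$. Taking expectations gives
\[
\E\Omega_1^2-\E\Omega_2^2=\E\|\nabla h_A(Z_1)\|^2\in[0,\eps^2].
\]

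(ii) By the minimax theorem, $\Omega_m$ is the infimum of $h_A(Zb)$ over all $b\in\R^m$ with $b_1=1$. Let $\Omega'$ be the minimum over those $b$ that also satisfy $\|b\|\le\sqrt2$. It is $\sqrt2\eps$-Lipschitz, and $0\le\Omega_m\le\Omega'\le\Omega_1$. By (i),
\[
(\E\Omega')^2\ \ge\ \E\Omega_m^2-2\eps^2\ \ge\ \mu^2-(m+1)\eps^2,
\]
which gives the bounds for $\E\Omega'$.

Put $I=\min_{\|b\|=1}h_A(Zb)\ge0$. If $\Omega_m<\Omega'$, then $h_A(Zb)<\Omega_1$ for some $b$ with $\|b\|>\sqrt2$, and so $\sqrt2I-\Omega_1<0$. This variable is $(1+\sqrt2)\eps$-Lipschitz. By (\ref{eq:gordon}) its mean is at least $(\sqrt2-1)\mu-\eps\sqrt{2m}\ge\mu/4$. Hence
\[
\PP(\Omega_m<\Omega')\le e^{-\mu^2/(200\eps^2)} .
\]
Also $\E\Omega_1^4\le C\mu^4$ by (\ref{eq:conc}). The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:A}]
For $v\in K$ put $w=v-\psi$. Then $\|w\|_1\le\kappa N$. Since $\|\psi\|_\infty\le1$ and $\|w\|_\infty\le2$, this gives $|\psi^\top w|\le\kappa N$ and $\|w\|^2\le2\kappa N$. With $u=\psi/\sqrt N$, the point of $A$ belonging to $v$ is
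\[
a=\frac{w-(u^\top w)u}{\sqrt N\,(1+\psi^\top w/N)} .
\]
Thus $\|a\|^2\le8\kappa$.

Put $\omega_0=\E h_K(Z_1)/\sqrt N$. The maximum over $w$ of $Z_1^\top(w-(u^\top w)u)/\sqrt N$ is non-negative. Its mean differs from $\omega_0$ by at most $\kappa$, because $|u^\top w|\le\kappa\sqrt N$. Therefore
\[
\frac{\omega_0-\kappa}{1+\kappa}\ \le\ \mu\ \le\ \frac{\omega_0+\kappa}{1-\kappa}.
\]
Combine this with $0\le\omega-\omega_0\le(k+1)/\sqrt N$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We prove the theorem for all admissible pairs. Let $Y\ge0$ be a $\sigma$-Lipschitz function of $Z$ with mean $\bar y$. By Lemma~\ref{lem:chi}(iii),
\[
-C(Y-\bar y)^2\ \le\ \log\Fb_m(Y)-\log\Fb_m(\bar y)+H_m(\bar y)(Y-\bar y)\ \le\ 0 .
\]
Jensen's inequality and (\ref{eq:conc}) give, for $j=1,2$,
\begin{equation}\label{eq:mix}
e^{-C\sigma^2}\ \le\ \E\bigl(\Fb_m(Y)/\Fb_m(\bar y)\bigr)^j\ \le\ e^{j^2H_m(\bar y)^2\sigma^2/2}.
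\end{equation}

(ii) Put $\delta=(k+m+\omega^2)/\sqrt N$ and $z=1+(\omega-\sqrt m)_+$, so that $\Delta:=\Delta(\omega)=z\delta$. The constant in the assumption $\Delta\le c$ is chosen last. Lemma~\ref{lem:A} applies and gives
\[
|\mu-\omega|\le C_1\delta,\qquad z\eps^2\le C\delta
\]
with an absolute constant $C_1$. On $[0,\omega+1]$ we have $H_m\le Cz$. So moving the argument from $\omega$ by $O(\delta)$ changes $\log\Fb_m$ by $O(\Delta)$.

Since $\Omega_m\le\Omega_1$ and $\Omega_1$ is $\eps$-Lipschitz, (\ref{eq:mix}) gives the lower bound
\[
P_G\ \ge\ \E\Fb_m(\Omega_1)\ \ge\ \Fb_m(\mu)e^{-C\eps^2}\ \ge\ \Fb_m(\omega)e^{-C\Delta}.
\]

For the upper bound put $C_2=\max(2C_1,81^2)$. If $\omega\le C_2\delta$, then $\Fb_m(\omega)\ge1-C\delta$ and the bound follows from $P_G\le1$. Otherwise $\omega/2\le\mu\le2\omega$ and
\[
\mu^2/\eps^2\ \ge\ \omega\sqrt N/81\ \ge\ 81m .
\]
So Lemma~\ref{lem:Omega}(ii) applies. As $(m+1)\eps^2/\mu\le Cm/\sqrt N$, we have $|\E\Omega'-\omega|\le C\delta$. Using $p_m\le C$ and (\ref{eq:mix}),
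\[
P_G\ \le\ \E\Fb_m(\Omega')+C\,\E(\Omega'-\Omega_m)\ \le\ \Fb_m(\omega)e^{C\Delta+Cz^2\eps^2}+C\omega e^{-2c_1\omega\sqrt N}
\]
with an absolute constant $c_1>0$. Here $z^2\eps^2\le C\Delta$ and $\omega e^{-c_1\omega\sqrt N}\le C/\sqrt N\le C\Delta$. Finally $\omega/\sqrt N\le\delta\le c_1$, so that
\[
e^{-c_1\omega\sqrt N}\le e^{-\omega^2}\le C\Fb_1(\omega)\le C\Fb_m(\omega).
\]
This proves (ii).

(iii) Shrink $\omega$ to $x$ and apply (ii).

(i) Put $\delta_0=(k+m)/\sqrt N$. Since $\omega\le2z\sqrt m$, we have $\Delta(\omega)\le5\delta_0z^3$. Let $z_0=(c/(5\delta_0))^{1/3}$ with $c$ from (ii). We may assume $z_0\ge1$. If $z\le z_0$, then (ii) and Lemma~\ref{lem:chi}(ii) bound the error by $C\delta_0z^3e^{-(z-1)^2/2}\le C\delta_0$. If $z>z_0$, apply (iii) with $x=\sqrt m+z_0-1$. Both $P_G$ and $\Fb_m(\omega)$ are then at most $Ce^{-(z_0-1)^2/2}\le C\delta_0$.
\end{proof}

\subsection{Details and proofs for Sections~\ref{sec:select} and \ref{sec:many}}

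\begin{proof}[\bf Proof of Theorem~\ref{thm:step}]
The function $T(p)=1-(1-p)^{q-k}$ is increasing and concave on $[0,1]$, with $T(0)=0$. So it does not increase relative errors. Define $x$ by $T(\Fb_1(x))=\alpha$. Then $\alpha\le q\Fb_1(x)\le qe^{-x^2/2}$, whence $x^2\le2\ell$ and $\Delta(x)\le C\gamma$. If $\tilde P_{\rm step}\le\alpha$, then $\omega\ge x$ and Theorem~\ref{thm:main}(iii) gives the claim. Otherwise $\omega<x$ and Theorem~\ref{thm:main}(ii) gives it.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:many}]
Suppose first that $\omega\le c_2\sqrt N$ with a small absolute constant $c_2$. Then Lemma~\ref{lem:A} applies, $\eps$ is small, and
\begin{equation}\label{eq:eps}
\eps^2\le C\bigl((\mu+1)/\sqrt N+k/N\bigr).
\end{equation}
(For $N<1$ this is trivial.) Put $\mu_m=\E\Omega_m$, which is non-increasing in $m$. Let $m_*$ be the smallest $m$ with $\mu_m^2\le m$, and set $\omega_*=\mu_{m_*}$. We show that for all $m$
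\begin{equation}\label{eq:claim}
|\E F_m(\Omega_m)-F_m(\omega_*)|+\Var F_m(\Omega_m)\ \le\ C\eps^2\min(1,\sqrt m/\mu).
\end{equation}
By (\ref{eq:eps}) the right-hand side is at most $C\delta_m$.

Call $m$ regular if $m=1$ or $\mu\ge9\eps\sqrt m$. If $m$ is not regular, then $\mu<\sqrt m$. By Lemma~\ref{lem:chi}(ii), both $\E F_m(\Omega_m)$ and $F_m(\omega_*)$ are then at most $e(\mu^2+\eps^2)/m\le C\eps^2$, and (\ref{eq:claim}) follows.

For regular $m$ and $m'$, Lemma~\ref{lem:Omega} and (\ref{eq:conc}) give
\begin{equation}\label{eq:reg}
\Var\Omega_m\le C\eps^2,\qquad|\mu_m^2-\mu_{m'}^2|\le C\eps^2|m-m'| .
\end{equation}
If $m_*\ge2$, then $\mu^2\ge\mu_{m_*-1}^2>m_*-1\ge m_*/2$. So in every case all $m\le m_*$ are regular. From (\ref{eq:reg}) we get
\[
m_*-3/2\le\omega_*^2\le m_*,\qquad \omega_*\ge3\mu/4 .
\]

Let $m\ne m_*$ be regular and let $x$ lie between $\mu_m$ and $\omega_*$. If $m>m_*$, then $m\ge2$ and $x^2\le m_*$. If $m<m_*$, then $x^2\ge m_*-3/2\ge1/2$. In both cases $|m-m_*|\le|m-1-x^2|+1$. The mean value theorem in the variable $x^2$, together with (\ref{eq:reg}) and Lemma~\ref{lem:chi}(i), shows that for some such $x$
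\begin{equation}\label{eq:mvt}
|F_m(\mu_m)-F_m(\omega_*)|\le C\eps^2\bigl(|p_m'(x)|+p_m(x)/x\bigr)\le C\eps^2e^{-(x-\sqrt m)^2/5}.
\end{equation}
Lemma~\ref{lem:chi}(i) also gives, for all $t\ge0$,
\begin{equation}\label{eq:taylor}
|F_m(t)-F_m(\mu_m)-p_m(\mu_m)(t-\mu_m)|+\bigl(F_m(t)-F_m(\mu_m)\bigr)^2\le C(t-\mu_m)^2 .
\end{equation}
Put $t=\Omega_m$ and take expectations. With (\ref{eq:reg}) and (\ref{eq:mvt}) this proves (\ref{eq:claim}) for regular $m$ with $\mu\le4\sqrt m$.

If $\mu>4\sqrt m$, then $m$ is regular and $\mu_m\ge3\mu/4$ by (\ref{eq:reg}). The bound (\ref{eq:mvt}) is then at most $C\eps^2/\mu$. The constant in (\ref{eq:taylor}) can also be replaced by $C/\mu$. For $t\ge\mu/2$ this follows from Lemma~\ref{lem:chi}(i). For $t<\mu/2$ the left-hand side is at most $C|t-\mu_m|$, and $|t-\mu_m|\ge\mu/4$. This completes the proof of (\ref{eq:claim}).

Now suppose that $\omega>c_2\sqrt N$, and put $\omega_*=\infty$. We must show that $P_G\le C\delta_m$, and we may assume that $\delta_m$ is small. Shrink $\omega$ to $c_2\sqrt N$. By Lemma~\ref{lem:A} the new pair has $\mu\ge c_2\sqrt N/4$. The number $\omega_*'$ constructed above for this pair is therefore at least $c\sqrt N$. By Markov's inequality,
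\[
P_G\le\Fb_m(\omega_*')+C\delta_m\le Cm/N+C\delta_m\le C\delta_m .
\]

Since $P_G$ is non-decreasing in $s$, replacing $\omega_*(s)$ by $\sup_{s\le s'<s_0}\omega_*(s')$ preserves the error bound and makes $\omega_*$ non-increasing. This proves (i) and the variance bound in (ii).

Finally let $m=1$ and $\omega\le c_2\sqrt N$. By (\ref{eq:mix}) with $Y=\Omega_1$,
\[
\E\hat P^2/P_G^2\le e^{C(1+\mu^2)\eps^2},\qquad
P_G\le e^{-\mu^2/2+C(1+\mu^2)\eps^2}\le e^{1-\mu^2/4}.
\]
The second inequality gives $\mu^2\le4\ell$. Insert this and (\ref{eq:eps}) into the first.
\end{proof}

\end{document}
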